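# Pure and Unique Transport Schedules on General Networks with Coupled Departure–Arrival Constraints and Nodal Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport (OT) over a network in which every particle has a prescribed origin, destination, departure time and arrival time, and competes with the others for a limited flow rate at the nodes. Dong, Johansson and Karlsson introduced this *coupled departure–arrival* (DA) model and analyzed it on line graphs. We solve its Monge problem on every finite network. If the DA laws are absolutely continuous, some optimal plan is pure: the DA pair of a particle determines its path and all of its crossing times. If, in addition, the edge lengths avoid finitely many explicit hyperplanes, this plan is the only optimum, whatever the capacities. Both statements follow from a rigidity theorem, which shows that for such lengths no time-dependent tolls can make two paths tie on a set of DA pairs of positive area. This is a property of the kinetic cost. For a cost quadratic in travel time, uniqueness fails on an open set of weights.

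## 1 Introduction

Optimal flows in capacitated networks usually split. Once the cheapest path is saturated, part of the demand takes another one, so identical requests receive different treatment. An operator who must answer each request with one path and one timetable needs to know when this can be avoided at no cost, and whether the answer is unique.

In OT, the corresponding question is whether a Kantorovich optimizer is induced by a Monge map. For strictly convex costs, absolute continuity of the source gives a unique optimizer, and it is a map [3, 9]. This extends to marginals of unequal dimension under a twist condition [4].

Flow-rate bounds at a toll were studied in [17] and recast in terms of crossing times in [7]. Dong, Johansson and Karlsson [6] brought this formulation to networks, where traversing an edge $e$ in time $\Delta$ costs $w_e/\Delta$. In their coupled regime, the joint law of departure and arrival times is prescribed. They address purity and uniqueness on a single line through a twist condition. For general graphs they give an entropic algorithm, and they leave origin–destination structure to future work.

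A choice of path creates a difficulty that twist conditions do not address. The capacities generate tolls, which are unknown functions of time and can be rough. Such tolls adjust so that competing paths tie, and in static flow problems they succeed. One must decide whether finitely many functions of one variable can create a tie on a two-dimensional set of DA pairs.

We answer this question. Let $\ell_e=\sqrt{w_e}$. For any finite network, any number of origin–destination pairs, and any absolutely continuous DA laws that admit a plan of finite cost, Theorem 3 gives the following.

i) *Purity.* Some optimal plan assigns one path and one vector of crossing times to almost every DA pair.

ii) *Uniqueness.* This is the only optimal plan, provided that any two paths $\mathbf p\ne\mathbf q$ available to the same demand satisfy $\sum_{e\in\mathbf p}\pm\ell_e\ne\sum_{e\in\mathbf q}\pm\ell_e$ for all choices of signs.

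No smoothness of the data, strict feasibility or dual attainment is assumed. We know of no earlier result of either kind for the coupled model with path choice.

Following one tied path backward and the other forward produces a set of closed orbits of positive measure. Excluding such a set resembles Ivrii's conjecture for billiards. The passage to Taylor series at a density point comes from that subject; see [11] and the recent preprint [18] on the planar conjecture. Glutsyuk [10] continues a family of closed orbits to a degenerate one when the mirrors are algebraic. We carry out a continuation of this kind for arbitrary formal series, using a classical lemma of differential algebra [14]. No billiard result is used, and we claim no priority for formal methods in that subject.

Our tolls, unlike those mirrors, are not smooth, so we also prove a regularity theorem for functional equations on $C^1$ webs. Related results under other hypotheses are due to Járai [13], Pirio [16] and Christ [5]. The purification step extends to curved webs the phenomenon found for linear projections by Gutmann, Kemperman, Reeds and Shepp [12]. It uses a compactness argument from additive regression [2].

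Section 2 states the problem, and Section 3 treats each path separately. Section 4 develops the results on webs, and Section 5 proves the rigidity theorem. Section 6 deduces purity and uniqueness on networks. Section 7 gives examples, and Section 8 concludes.

## 2 Problem setup and background

### 2.1 Problem: coupled DA transport on networks

Let $\mathcal G=(\mathcal V,\mathcal E,\mathcal W)$ be a finite directed graph with weights $w_e>0$, and call $\ell_e=\sqrt{w_e}$ the *length* of $e$. Paths have at least one edge and no repeated node. A *trajectory* on a path $\mathbf p$ with edges $e_0,\dots,e_n$ is a vector $\gamma=(t_0,\dots,t_{n+1})\in[0,t_f]^{n+2}$. Its *DA pair* is $z=(t_0,t_{n+1})$, and its cost is

$$c^{\mathbf p}(\gamma)=\sum_{k=0}^n\frac{w_{e_k}}{t_{k+1}-t_k}$$

if the times strictly increase, and $+\infty$ otherwise. The *energy* on $e_k$ is the squared speed $E_k=w_{e_k}/(t_{k+1}-t_k)^2$. Thus

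$$t_{k+1}=t_k+\ell_{e_k}E_k^{-1/2},\qquad \frac{\partial c^{\mathbf p}}{\partial t_0}=E_0,\qquad \frac{\partial c^{\mathbf p}}{\partial t_k}=E_k-E_{k-1}\quad(1\le k\le n).\tag{1}$$

There are finitely many commodities $a$. Each has a set $\mathcal P_a$ of admissible paths from its origin to its destination, and a DA law $\mu_a$, which is a finite measure on $[0,t_f]^2$. A node is either *constrained*, with a nonnegative bound $r_v\in L^1(0,t_f)$, or *free*.

**Problem 1 (*Coupled DA on a network*).** Determine nonnegative measures $\pi^{a,\mathbf p}$ on the trajectories of $\mathbf p\in\mathcal P_a$ that minimize

$$\sum_a\sum_{\mathbf p\in\mathcal P_a}\int c^{\mathbf p}\,d\pi^{a,\mathbf p}$$

subject to

$$\sum_{\mathbf p\in\mathcal P_a}z_\sharp\pi^{a,\mathbf p}=\mu_a\ \ \text{for all }a,\qquad \sum_{a,\mathbf p}(t_v)_\sharp\pi^{a,\mathbf p}\le r_v(t)\,dt\ \ \text{for all constrained }v.$$

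The last sum runs over the paths having $v$ as an intermediate node, and $t_v$ is the time at which they cross it.

We assume throughout that a feasible plan of finite cost exists. Except in Section 7.2, every $\mu_a$ is absolutely continuous with respect to planar Lebesgue measure.

### 2.2 Conditions for purity and uniqueness

**Definition 1 (*Pure plan*).** A plan is *pure* if, for every $a$, the family $(\pi^{a,\mathbf p})_{\mathbf p}$ is the image of $\mu_a$ under a Borel map that assigns to $z$ a path and a trajectory with DA pair $z$.

**Definition 2 (*Non-resonance*).** The network is *non-resonant* if, for all $a$, all distinct $\mathbf p,\mathbf q\in\mathcal P_a$ and all choices of signs,

$$\sum_{e\in\mathbf p}\pm\ell_e\ne\sum_{e\in\mathbf q}\pm\ell_e.$$

Some edge lies on exactly one of the two paths. Hence the resonant length vectors lie in finitely many hyperplanes. For instance, every network whose weights are distinct primes is non-resonant.

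### 2.3 Calculus on sets of positive measure

Let $S\subset\mathbb R^d$ be measurable with Lebesgue measure $|S|>0$. *Shrinking* $S$ means replacing it by a subset of positive measure.

We write $g\in\mathcal D(S)$ if, up to a null set, $S$ is a countable union of measurable sets on each of which $g$ agrees with a function in $C^1(\mathbb R^d)$. Two $C^1$ functions that agree on a set have equal differentials at its density points. Therefore $dg$ is defined almost everywhere (a.e.) and obeys the chain rule. Identities between such functions are understood a.e.

We use two standard facts. First, every a.e. differentiable function on $\mathbb R$ belongs to $\mathcal D(\mathbb R)$ [8, Theorem 3.1.16]. This covers monotone and Lipschitz functions. Second, if $\tau\in\mathcal D(S)$ and $d\tau\ne0$ a.e., then preimages of null sets under $\tau$ are null. Consequently $\phi(\tau)\in\mathcal D(S)$ for every $\phi\in\mathcal D(\mathbb R)$, with differential $\phi'(\tau)\,d\tau$.

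## 3 Single paths: existence and optimality conditions

**Proposition 1 (*Existence*).** The minimizers of Problem 1 form a nonempty, convex, weakly compact set.

*Proof.* Feasible plans have fixed total mass on a compact space, and the constraints are convex and weakly closed. The objective is linear and lower semicontinuous. ∎

The next lemma replaces dual variables by the exchange argument of [9, 15].

**Lemma 1 (*Optimality conditions*).** Let $\pi$ be a minimizer, and let $\Gamma^{a,\mathbf p}$ be the set of trajectories of finite cost in the support of $\pi^{a,\mathbf p}$.

i) For each $a$ there is a Borel null set $N_a\subset\mathbb R^2$ such that trajectories in $\bigcup_{\mathbf p}\Gamma^{a,\mathbf p}$ with the same DA pair $z\notin N_a$ have the same initial energy $E_0$.

ii) For each $a$, $\mathbf p$ and $1\le k\le n$, there is a Borel function $\phi_k\in\mathcal D(\mathbb R)$ such that

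$$E_{k-1}-E_k=\phi_k(t_k)\qquad\pi^{a,\mathbf p}\text{-a.e.}\tag{2}$$

At a free node one can take $\phi_k=0$.

*Proof.* Write a trajectory as $\gamma=(x,y)$. For i), $x$ is the DA pair, and $y$ consists of the path and the crossing times. For ii), the path is fixed, $x=t_k$, and $y$ consists of the other times. Any two of the trajectories under consideration satisfy

$$c(x,y)+c(x',y')\le c(x',y)+c(x,y').\tag{3}$$

Otherwise, by continuity, the reverse strict inequality holds on a product of neighborhoods. Remove a small equal mass from each neighborhood, couple the two portions independently, and exchange their $x$-components. This preserves every DA law and every nodal marginal, and it lowers the cost.

Restrict to the compact set of these trajectories whose edge travel times are all at least $1/j$. Taylor's formula and (3) give

$$\langle\nabla_xc(\gamma)-\nabla_xc(\gamma'),\,x-x'\rangle\le C_j|x-x'|^2$$

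when $|x-x'|\le1/(4j)$. The gradients are bounded, so this holds for all pairs after enlarging $C_j$. Hence the points $(x,\,C_jx-\nabla_xc(\gamma))$ form a monotone set.

A monotone subset of $\mathbb R^d\times\mathbb R^d$ has at most one point above each $x$ outside a null set [1, Theorem 2.2]. Taking the union over $j$ and using (1) proves i).

When $d=1$, the exceptional set is countable, and away from it the monotone set lies on the graph of a nondecreasing function. Thus, outside a countable set, $t_k$ determines $E_{k-1}-E_k$ on $\Gamma^{a,\mathbf p}$. The resulting function, extended by zero, belongs to $\mathcal D(\mathbb R)$. At a constrained node, the countable set carries no mass.

At a free node, $\partial c^{\mathbf p}/\partial t_k=0$ on $\Gamma^{a,\mathbf p}$. Otherwise a small shift of $t_k$ for nearby trajectories would lower the cost. ∎

**Theorem 1 (*Purity along each path*).** Every minimizer has the form

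$$\pi^{a,\mathbf p}=(T^{a,\mathbf p})_\sharp\big(\theta^{a,\mathbf p}(z)\,dz\big),$$

where $T^{a,\mathbf p}$ is a Borel map from DA pairs to trajectories on $\mathbf p$ with that DA pair.

*Proof.* By Lemma 1, outside a $\pi^{a,\mathbf p}$-null set, the DA pair determines $E_0$. Equations (1) and (2) then determine $t_1,E_1,t_2,\dots$ in turn. The projection to $z$ is therefore injective on a Borel set of full measure, so it has a Borel inverse. The marginal $z_\sharp\pi^{a,\mathbf p}\le\mu_a$ has a density. ∎

On a line graph this already gives purity for any number of nodes. Relation (2) is essential there, since the gradient of the cost in $z$ involves only the first and last crossing times. On a network, it remains to understand when two of the densities $\theta^{a,\mathbf p}$ can overlap.

## 4 Crossing-time webs: regularity and invisible perturbations

From now on $S\subset\mathbb R^2$. Functions $\tau_1,\dots,\tau_m\in\mathcal D(S)$ form a *web* if $d\tau_i\ne0$ a.e. and $d\tau_i\wedge d\tau_j\ne0$ a.e. for $i\ne j$.

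### 4.1 Localization

Shrink $S$ to a compact set on which the $\tau_i$ are restrictions of $C^1$ functions. Choose a density point $z_0$ where their gradients are nonzero and pairwise independent. Let $\nu_i$ be the unit gradients at $z_0$, and fix $\lambda\in(0,1/4]$ with $|\nu_i\cdot\nu_j|\le1-4\lambda$ for $i\ne j$.

We *magnify at scale $\rho$* by replacing $S$ and $\tau_i$ with

$$\frac{S-z_0}{\rho}\qquad\text{and}\qquad z\mapsto\frac{\tau_i(z_0+\rho z)-\tau_i(z_0)}{\rho\,|\nabla\tau_i(z_0)|}.$$

Let $B$ be the closed disc of radius 2 about the origin, and let $R=[-1,1]\times[-2\lambda,2\lambda]$.

**Lemma 2 (*Window*).** Let $\varepsilon>0$. For all small $\rho$ there are maps $Z_i:R\to B$ and compact sets $K_i\subset[-1,1]$ with $|K_i|\ge2-\varepsilon$ such that:

i) $\tau_i$ is $\varepsilon$-close to $\nu_i\cdot z$ in $C^1(B)$, $Z_i$ is $\varepsilon$-close to $x\nu_i+y\nu_i^\perp$ in $C^1(R)$, and $\tau_i(Z_i(x,y))=x$;

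ii) the set $S^*=S\cap B\cap\bigcap_j\tau_j^{-1}(K_j)$ satisfies $|\{y:Z_i(x,y)\notin S^*\}|\le\varepsilon$ for every $i$ and every $x\in K_i$.

*Proof.* Let $Z_i$ invert $z\mapsto(\tau_i(z),\nu_i^\perp\cdot z)$. Then i) holds for small $\rho$.

As $\rho\to0$, we have $|B\setminus S|\to0$. Fubini's theorem, Chebyshev's inequality and inner regularity give compact sets $K_i$ of measure $2-o(1)$ such that $|\{y:Z_i(x,y)\notin S\}|=o(1)$ uniformly in $x\in K_i$.

For $j\ne i$, the function $y\mapsto\tau_j(Z_i(x,y))$ is bounded in absolute value by $1-2\lambda+o(1)$, and its derivative is bounded away from zero. It therefore lies outside $K_j$ only on a set of measure $o(1)$, uniformly in $x$. This proves ii). ∎

For small $\varepsilon$, property ii) implies $|S^*|>0$ and $\tau_i(S^*)=K_i$.

### 4.2 Regularity of measurable solutions

**Proposition 2 (*Gain of one derivative*).** Let $\tau_1,\dots,\tau_m$ be a web on $S$, let $\chi\in\mathcal D(S)^N$, and let $\phi_1,\dots,\phi_m$ be Borel functions on $\mathbb R$. Let $\Psi\in C^1(\mathbb R^{N+m})$. Suppose that, a.e. on $S$,

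$$\Psi\big(\chi,\phi_1(\tau_1),\dots,\phi_m(\tau_m)\big)=0,$$

and that each of the last $m$ partial derivatives of $\Psi$ is nonzero at this argument. Then there are $\tilde\phi_i\in\mathcal D(\mathbb R)$ with $\tilde\phi_i(\tau_i)=\phi_i(\tau_i)$ a.e. on $S$.

*Proof.* Shrink $S$ so that, in addition to the conditions of Section 4.1, the hypotheses hold everywhere on $S$ and $\chi$ is the restriction of a $C^1$ map. By Lusin's theorem we may also assume that $\phi_i$ is continuous on $\tau_i(S)$. Take a window as in Lemma 2. Constants $C$ below depend only on the $\nu_i$ and $\lambda$.

On $K_i$, let $g_i$ be $\phi_i$, written in the magnified variable, multiplied by the corresponding partial derivative of $\Psi$ at $z_0$. Extend $g_i$ continuously to $\mathbb R$, affinely on the bounded gaps of $K_i$ and constantly on the unbounded ones. Set

$$\omega(h)=\max_i\sup_{|x-x'|\le h}|g_i(x)-g_i(x')|.$$

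This function is finite, nondecreasing and subadditive. Put $\Delta_j=g_j(\tau_j(z'))-g_j(\tau_j(z))$. For small $\rho$, the mean value theorem applied to $\Psi$ gives

$$\Big|\sum_j\Delta_j\Big|\le\varepsilon\sum_j|\Delta_j|+|z-z'|\qquad(z,z'\in S^*).\tag{4}$$

Fix $x,x+h\in K_i$ with $0<h\le\lambda$. Let $y$ and $\zeta$ be independent and uniform on $[-\lambda,\lambda]$ and $[0,1]$, respectively. Take

$$z=Z_i(x,y),\qquad z'=Z_i(x+h,\,y+h\zeta).$$

We always have $|z-z'|\le Ch$ and $|\Delta_j|\le C\omega(h)$. With probability at least $1-C\varepsilon$, both points lie in $S^*$. So (4) yields

$$\Big|\sum_j\mathbb E\Delta_j\Big|\le C\varepsilon\,\omega(h)+Ch.\tag{5}$$

The term $\Delta_i=g_i(x+h)-g_i(x)$ is deterministic. For $j\ne i$, the function $\Theta=\tau_j\circ Z_i$ is $C\varepsilon$-close in $C^1$ to $\alpha x+\beta y$, where $\alpha=\nu_j\cdot\nu_i$ and $\beta=\nu_j\cdot\nu_i^\perp\ne0$. Write $\Delta_j=g_j(\xi+h\eta)-g_j(\xi)$, with

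$$\xi=\Theta(x,y),\qquad\eta=\frac{\Theta(x+h,y+h\zeta)-\Theta(x,y)}h.$$

The map $y\mapsto\xi$ is $C\varepsilon$-close in $C^1$ to $\alpha x+\beta y$. For each $y$, the map $\zeta\mapsto\eta$ is $C\varepsilon$-close in $C^1$ to $\alpha+\beta\zeta$. By change of variables, the law of $(\xi,\eta)$ is within $C\varepsilon$, in total variation, of the product of the uniform laws on $\alpha x+\beta[-\lambda,\lambda]$ and $\alpha+\beta[0,1]$.

Under that product law, the integrals of $g_j(\xi+h\eta)$ and $g_j(\xi)$ in $\xi$ cancel except near the two endpoints. Hence

$$|\mathbb E\Delta_j|\le Ch\|g_j\|_\infty+C\varepsilon\,\omega(h).$$

Together with (5), this gives a finite $L$ such that

$$|g_i(x+h)-g_i(x)|\le\Omega(h):=Lh+C\varepsilon\,\omega(h)\qquad(x,x+h\in K_i).\tag{6}$$

After enlarging $L$, this also holds for $h>\lambda$.

Subadditivity gives $\Omega(H)/H\le2\Omega(h)/h$ for $H\ge h$. Applying (6) to the endpoints of a gap, we see that $g_i$ varies by at most $2\Omega(h)$ over any subinterval of that gap of length at most $h$. An arbitrary interval splits into at most two pieces contained in closed gaps and one piece with endpoints in $K_i$. Therefore $\omega(h)\le5\Omega(h)$.

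Choose $\varepsilon$ at the outset so that $5C\varepsilon\le1/2$. Then $\omega(h)\le10Lh$, and $\phi_i$ is Lipschitz on $\tau_i(S^*)$.

The argument applies to every subset of positive measure of the original $S$. So countably many such sets $S^*$, returned to the original scale, cover it up to a null set. Let $\tilde\phi_i=\phi_i$ on the union of their images under $\tau_i$, and $\tilde\phi_i=0$ elsewhere. ∎

### 4.3 Perturbations that no node detects

**Proposition 3 (*Invisible perturbation*).** If $\tau_1,\dots,\tau_m$ form a web on $S$, there is a nonzero $h\in L^1(S)\cap L^\infty(S)$ with $(\tau_i)_\sharp(h\,dz)=0$ for every $i$.

*Proof.* Choose $z_0$ as in Section 4.1, and add a linear function $\tau_0$ whose gradient is parallel to none of the others there. Take a window for $\tau_0,\dots,\tau_m$, and equip $S^*$ with normalized Lebesgue measure.

By Lemma 2, the law $\sigma_i$ of $\tau_i$ is carried by $K_i$ and has a density bounded below on $K_i$ by a positive constant. For $i\ne j$, the map $(\tau_i,\tau_j)$ is bi-Lipschitz on $B$, so its law has a bounded density. Hence

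$$Q_{ij}:L^2(\sigma_j)\to L^2(\sigma_i),\qquad Q_{ij}g=\mathbb E[g(\tau_j)\mid\tau_i],$$

has a bounded kernel. It is compact and takes values in $L^\infty(\sigma_i)$.

Define $\Lambda:\bigoplus_{j=1}^mL^2(\sigma_j)\to L^2(S^*)$ by $\Lambda g=\sum_jg_j(\tau_j)$. The operator $\Lambda^*\Lambda$ is the identity plus a compact operator, so $\Lambda$ has closed range. Moreover, $\Lambda$ is not onto. Otherwise the compact operator $g\mapsto\mathbb E[\Lambda g\mid\tau_0]$ would map onto the infinite-dimensional space $L^2(\sigma_0)$.

Some bounded function $f$ therefore lies outside the range. Let $\Lambda g$ be its orthogonal projection onto the range, and put $h=f-\Lambda g\ne0$. Then $\mathbb E[h\mid\tau_i]=0$ for $i\ge1$. Equivalently,

$$g_i=\mathbb E[f\mid\tau_i]-\sum_{j\ge1,\ j\ne i}Q_{ij}g_j.$$

Each $g_i$ is thus bounded, and so is $h$. Extend $h$ by zero and undo the magnification. ∎

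## 5 Ties between paths: formulation and rigidity

We now isolate the recursion (1)–(2). Negative lengths are allowed, so that a path can be followed backward. We also slightly enlarge the class of energy jumps, to permit an induction.

**Definition 3 (*Kick*).** Let $t\in\mathcal D(S)$ with $dt\ne0$ a.e. A function $\psi$ is *$t$-smooth* if there are $\psi^{(0)}=\psi,\psi^{(1)},\dots\in\mathcal D(S)$ with $d\psi^{(j)}=\psi^{(j+1)}dt$ for all $j$. A *$t$-kick* is a sum $\phi(t)+\psi$, where $\phi\in\mathcal D(\mathbb R)$ and $\psi$ is $t$-smooth.

The $t$-kicks form a vector space.

**Definition 4 (*Chain*).** A *chain* on $S$ with lengths $b_0,\dots,b_n\in\mathbb R\setminus\{0\}$ consists of functions $t_0,\dots,t_{n+1}$ and positive functions $E_0,\dots,E_n$ in $\mathcal D(S)$ such that, a.e.,

$$t_{k+1}=t_k+b_kE_k^{-1/2},\qquad dt_k\wedge dE_k\ne0\qquad(0\le k\le n),$$

and such that $f_k:=E_{k-1}-E_k$ is a $t_k$-kick for $1\le k\le n$.

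Put $u_k=E_k^{-1/2}$ and write $df_k=f_k^{(1)}dt_k$. Then

$$dt_{k+1}=dt_k-\tfrac12b_ku_k^3\,dE_k,\qquad dE_k=dE_{k-1}-f_k^{(1)}dt_k.\tag{7}$$

In particular, the form $\varpi=dt_k\wedge dE_k=dt_{k+1}\wedge dE_k$ does not depend on $k$.

### 5.1 Formal chains

At very high speed the kicks become negligible, and the total travel time should reveal the lengths. The kicks are known only locally, however, so high speeds are not available to us. The next proof takes this limit algebraically.

Let $\mathbb K$ be the fraction field of $\mathbb R[[x,y]]$, with $dg=g_x\,dx+g_y\,dy$.

**Proposition 4 (*Formal rigidity*).** Let $b_k\in\mathbb R$, $t_0,\dots,t_{n+1}\in\mathbb K$ and $u_0,\dots,u_n\in\mathbb K\setminus\{0\}$. Suppose that $dt_0\wedge du_0\ne0$ and

$$t_{k+1}=t_k+b_ku_k\quad(0\le k\le n),\qquad d(u_{k-1}^{-2}-u_k^{-2})\wedge dt_k=0\quad(1\le k\le n).$$

If $dt_{n+1}\wedge dt_0=0$, then $t_{n+1}=t_0$, and $\sum_k\pm b_k=0$ for some choice of signs.

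*Proof.* Write $u=u_0$, and define derivations of $\mathbb K$ by $dg=D_tg\,dt_0+D_ug\,du$. Call a subring $\mathcal O\subset\mathbb K$ *regular* if:

- it contains $\mathbb R(t_0)$ and $u$;
- it is stable under $D_t$ and $D_u$;
- it is a discrete valuation ring with maximal ideal $u\mathcal O$.

The elements $t_0$ and $u$ are algebraically independent over $\mathbb R$. So the localization of $\mathbb R(t_0)[u]$ at $(u)$ is regular. We show that a regular ring $\mathcal O$, with fraction field $F=\mathcal O[1/u]$, can be enlarged in two ways.

*Step 1. If $t\in t_0+u\mathcal O$, then some regular ring contains both $\mathcal O$ and the field $\mathcal C=\{g\in\mathbb K:dg\wedge dt=0\}$.*

The element $D_tt\in1+u\mathcal O$ is a unit. The derivation

$$\partial=D_u-\frac{D_ut}{D_tt}\,D_t$$

preserves $\mathcal O$, has kernel $\mathcal C$, and satisfies $\partial u=1$. If $g$ is a unit of $\mathcal O$ and $m\ne0$, then $\partial(u^mg)=u^{m-1}(mg+u\,\partial g)\ne0$. Hence the field $\mathcal C_0=\mathcal C\cap F$ lies in $\mathcal O$.

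The ring $F\otimes_{\mathcal C_0}\mathcal C$ has no nonzero proper ideal stable under $\partial\otimes1$. This is classical [14], and we recall the proof. Fix a basis $(c_i)$ of $\mathcal C$ over $\mathcal C_0$. In a nonzero stable ideal, choose a nonzero element $\sum_ig_i\otimes c_i$ with the fewest terms, normalized so that one coefficient is 1. Its derivative has fewer terms and so vanishes. Thus all $g_i$ lie in $\mathcal C_0$, and the element is a unit $1\otimes c$.

It follows that multiplication identifies this tensor product with the subring $F[\mathcal C]$ of $\mathbb K$. It also identifies $\mathcal O\otimes_{\mathcal C_0}\mathcal C$ with $\mathcal A=\mathcal O[\mathcal C]$. Therefore

$$\mathcal A/u\mathcal A\cong(\mathcal O/u\mathcal O)\otimes_{\mathcal C_0}\mathcal C.$$

This tensor product of fields of characteristic zero is nonzero and reduced. Let $\mathcal O'$ be the localization of $\mathcal A$ at a prime minimal over $u\mathcal A$. Then $\mathcal O'/u\mathcal O'$ is a reduced ring localized at a minimal prime, hence a field. So $u\mathcal O'$ is the maximal ideal of $\mathcal O'$.

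For $g\in\mathcal C$, write $dg=g'\,dt$. Taking $d$ shows that $g'\in\mathcal C$. Thus $D_tg=g'D_tt$ and $D_ug=g'D_ut$ lie in $\mathcal A$. Both derivations therefore preserve $\mathcal A$ and $\mathcal O'$.

Finally, $I=\bigcap_ju^j\mathcal O'$ is stable under $\partial$ and under division by $u$. Its intersection with $F[\mathcal C]=\mathcal A[1/u]$ is a proper $\partial$-stable ideal, hence zero. Clearing denominators gives $I=0$. So every nonzero element of $\mathcal O'$ is a unit times a power of $u$, and $\mathcal O'$ is regular.

*Step 2. If $\varrho\in\mathbb K$ and $\varrho^2\in1+u\mathcal O$, then some regular ring contains both $\mathcal O$ and $\varrho$.*

If $\varrho\in F$, then $\varrho\in\mathcal O$. Otherwise $\mathcal O[\varrho]\cong\mathcal O[X]/(X^2-\varrho^2)$, whose reduction modulo $u$ is a product of two fields. Localizing at one of the two corresponding primes gives a Noetherian local domain with maximal ideal generated by $u$. This is a discrete valuation ring. It is stable under both derivations because $D\varrho=\varrho\,D(\varrho^2)/(2\varrho^2)$.

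In either case $\varrho\equiv\pm1$ modulo $u$.

*Step 3. Conclusion.*

First apply Step 1 with $t=t_0$, and call the adjoined field $\mathcal C_*$. By hypothesis, $t_{n+1}-t_0\in\mathcal C_*$.

Suppose that the current regular ring contains $u_j/u$ for all $j<k$, with $u_j/u\equiv\pm1$ modulo $u$. Then $t_k\in t_0+u\mathcal O$. Step 1 with $t=t_k$ adjoins $f_k=u_{k-1}^{-2}-u_k^{-2}$. Since

$$(u_{k-1}/u_k)^2=1-f_ku_{k-1}^2,$$

Step 2 gives a regular ring in which $u_k/u\equiv\pm1$ as well. After the step $k=n$, the element

$$t_{n+1}-t_0=u\sum_{k=0}^nb_k\,\frac{u_k}u$$

lies both in the maximal ideal and in the subfield $\mathcal C_*$. It is therefore zero. Dividing by $u$ and reducing modulo $u$ gives $\sum_k\pm b_k=0$. ∎

### 5.2 Measurable chains

**Theorem 2 (*Rigidity*).** Suppose that a chain satisfies $dt_0\wedge dt_{n+1}=0$ a.e. on $S$. Then $\sum_k\pm b_k=0$ for some choice of signs. Moreover, after shrinking $S$, we have $t_{n+1}=t_0$, and $E_0-E_n$ is a $t_0$-kick.

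*Proof.* We use induction on $n$. For $n=0$ the hypothesis cannot hold, by (7).

*Step 1. Reduction to a web.* Suppose that $dt_i\wedge dt_j=0$ on a set of positive measure, for some $i<j$ with $(i,j)\ne(0,n+1)$. Apply the induction hypothesis to the subchain with lengths $b_i,\dots,b_{j-1}$. A signed sum of these lengths vanishes. After shrinking $S$, we have $t_j=t_i$, and $E_i-E_{j-1}$ is a $t_i$-kick.

Delete this subchain. What remains is a shorter chain with the same first and last times. Indeed, if $0<i$ and $j\le n$, the new energy jump is $f_i+(E_i-E_{j-1})+f_j$, which is a $t_i$-kick.

Applying the induction hypothesis again gives $t_{n+1}=t_0$ on a smaller set, and a vanishing signed sum of the remaining lengths. It also shows that the first energy minus the last energy of the shorter chain is a $t_0$-kick. This difference is $E_0-E_n$, except in two cases:

- if $i=0$, we must add $(E_0-E_{j-1})+f_j$;
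- if $j=n+1$, we must add $f_i+(E_i-E_n)$.

In both cases $t_i=t_j=t_0$, so the added term is a $t_0$-kick. This proves the theorem in the present case.

We may thus assume that $dt_i\wedge dt_j\ne0$ a.e. for all $i<j$ with $(i,j)\ne(0,n+1)$. In particular, $t_1,\dots,t_n$ form a web.

*Step 2. The differentiated equations.* Let $\mathcal R$ be the real polynomial ring in symbols $U_0,\dots,U_n$ and $F_k^j$, where $1\le k\le n$ and $j\ge1$. They stand for $u_k$ and for the $j$-th derivative of $f_k$. The *order* of a polynomial is the largest $j$ that occurs in it. Recursion (7) defines polynomials $A_k,B_k,G_k,H_k$ of order at most 1 whose values satisfy

$$dt_k=A_k\,dt_0+B_k\,dE_0,\qquad dE_k=G_k\,dt_0+H_k\,dE_0.$$

Define derivations of $\mathcal R$ by

$$\delta_tU_k=-\tfrac12U_k^3G_k,\quad\delta_EU_k=-\tfrac12U_k^3H_k,\quad\delta_tF_k^j=F_k^{j+1}A_k,\quad\delta_EF_k^j=F_k^{j+1}B_k.$$

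The hypothesis says that $B_{n+1}=0$ on $S$. Let $\tilde B_k$ be the coefficient of $dE_k$ when (7) is used to express $dt_{n+1}$ in terms of $dt_k$ and $dE_k$. The symbol $F_k^1$ enters (7) only once, so $\partial B_{n+1}/\partial F_k^1=-\tilde B_kB_k$. By induction, $\delta_E^jB_{n+1}$ has order at most $j+1$, and

$$\frac{\partial(\delta_E^jB_{n+1})}{\partial F_k^{j+1}}=-\tilde B_k\,(B_k)^{j+1}.\tag{8}$$

On $S$ we have $B_k\varpi=dt_0\wedge dt_k$ and $\tilde B_k\varpi=dt_k\wedge dt_{n+1}$. By Step 1, the value of (8) is nonzero a.e. for $1\le k\le n$.

*Step 3. Each $f_k$ is $t_k$-smooth.* Write $f_k=\phi_{k,0}(t_k)+\psi_k$. Suppose that we have found $\phi_{k,0},\dots,\phi_{k,j}\in\mathcal D(\mathbb R)$ such that the functions $f_k^{(i)}=\phi_{k,i}(t_k)+\psi_k^{(i)}$ satisfy $df_k^{(i)}=f_k^{(i+1)}dt_k$ for $i<j$. This holds for $j=0$.

Set $f_k^{(j+1)}=\phi_{k,j}'(t_k)+\psi_k^{(j+1)}$, using a Borel version of $\phi_{k,j}'$. For every $P\in\mathcal R$ of order at most $j$, the value of $P$ belongs to $\mathcal D(S)$, and the chain rule gives

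$$dP=\delta_tP\,dt_0+\delta_EP\,dE_0.\tag{9}$$

Starting from $B_{n+1}=0$, we obtain $\delta_E^jB_{n+1}=0$ a.e.

Regard this as an equation for the Borel functions $\phi_{k,j}'$. Its other arguments are the $u_k$, the $f_k^{(i)}$ with $i\le j$, and the $\psi_k^{(j+1)}$. All of them belong to $\mathcal D(S)$. By (8), Proposition 2 applies and gives $\phi_{k,j+1}\in\mathcal D(\mathbb R)$ with $\phi_{k,j+1}(t_k)=\phi_{k,j}'(t_k)$ a.e. This completes the induction on $j$.

Thus (9) holds for all $P\in\mathcal R$, and

$$\delta_t^i\delta_E^jB_{n+1}=0\quad\text{a.e., for all }i,j\ge0.\tag{10}$$

*Step 4. Passage to formal series.* Fix $z\in S$ at which the chain relations and all the equations (10) hold. Define

$$\hat f_k(\xi)=\sum_{j\ge0}f_k^{(j)}(z)\,\frac{\xi^j}{j!}.$$

In $\mathbb R[[x,y]]$, put $\hat t_0=t_0(z)+x$ and $\hat E_0=E_0(z)+y$, and continue by

$$\hat t_{k+1}=\hat t_k+b_k\hat E_k^{-1/2},\qquad\hat E_k=\hat E_{k-1}-\hat f_k\big(\hat t_k-t_k(z)\big).$$

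The constant terms are $t_k(z)$ and $E_k(z)>0$, so these series are well defined.

Substituting $\hat E_k^{-1/2}$ for $U_k$ and $\hat f_k^{(j)}(\hat t_k-t_k(z))$ for $F_k^j$ defines a homomorphism $P\mapsto\hat P$. By the formal chain rule, it carries $\delta_t$ to $\partial_x$ and $\delta_E$ to $\partial_y$. The constant term of $\hat P$ is the value of $P$ at $z$. Hence (10) says that every Taylor coefficient of $\hat B_{n+1}=\partial_y\hat t_{n+1}$ vanishes.

Proposition 4 now gives a vanishing signed sum and $\hat t_{n+1}=\hat t_0$. Taking constant terms yields $t_{n+1}=t_0$ a.e.

Finally, $d\hat t_{n+1}\wedge d\hat E_n=dx\wedge dy$ forces $\partial_y\hat E_n=1$. Since $\hat H_n=\partial_y\hat E_n$ and $\hat G_n=\partial_x\hat E_n$, we get $H_n=1$ and $\delta_E\delta_t^jG_n=0$ a.e. for all $j$. By (9), the function $E_0-E_n$ is $t_0$-smooth, with successive derivatives $-\delta_t^jG_n$, $j\ge0$. ∎

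## 6 Multi-path networks: purity and uniqueness

We can now prove the main result.

**Theorem 3 (*Purity and uniqueness on general networks*).** Suppose that the DA laws are absolutely continuous and that Problem 1 has a feasible plan of finite cost.

i) Every extreme point of the set of minimizers is pure. In particular, a pure minimizer exists.

ii) If the network is non-resonant, there is exactly one minimizer, and it is pure.

*Proof.* Let $\pi$ be a minimizer that is not pure. By Theorem 1, some commodity has two distinct paths $\mathbf p,\mathbf q$ whose densities $\theta^{\mathbf p},\theta^{\mathbf q}$ are both at least some $\delta>0$ on a set $S$ of positive area. Through the maps of Theorem 1, the times and energies on both paths are functions of $z=(s,t)\in S$. By Lemma 1, the two paths have the same initial energy $E(z)$ for a.e. $z\in S$.

*The two paths form a chain.* At a constrained node the crossing law is absolutely continuous. The crossing time therefore avoids any given null set for a.e. $z\in S$. At a free node, $\phi_k=0$. After shrinking $S$, we may thus assume that (2) holds on both paths with functions $\phi_k\in C^1(\mathbb R)$.

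Recursion (1)–(2) along $\mathbf p$ defines a $C^1$ map $\Phi$ from the departure time and initial energy to the DA pair. Its domain is the open set where all energies stay positive, and $\Phi(s,E(z))=z$ on $S$. By Sard's theorem in equal dimensions, a.e. $z\in S$ is a regular value. Hence $z\mapsto(s,E(z))$ agrees a.e. with one of countably many local $C^1$ inverses of $\Phi$. It follows that $E\in\mathcal D(S)$ and $ds\wedge dE\ne0$.

All times and energies on both paths are $C^1$ functions of $(s,E)$, so they belong to $\mathcal D(S)$. Follow $\mathbf p$ backward from the destination to the origin, and then follow $\mathbf q$ forward. This is a chain with lengths $-\ell_e$ on $\mathbf p$ and $\ell_e$ on $\mathbf q$. Its kick at the origin is zero, and its form $\varpi$ equals $ds\wedge dE$. Its first and last times both equal $t$.

*Proof of ii).* Theorem 2 shows that a signed sum of the lengths of this chain vanishes, which is a resonance. So in a non-resonant network every minimizer is pure. The average of two minimizers is then pure, so both are concentrated on the same graphs. They have the same DA laws and therefore coincide.

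*Proof of i).* Take any two times of the chain. If their differentials are dependent on a set of positive measure, apply Theorem 2 to the subchain between them. The two times then agree on a smaller set. After shrinking $S$ finitely many times, any two times are either identical or have independent differentials a.e. The distinct ones form a web.

Proposition 3 gives a nonzero $h$, vanishing outside $S$, whose image under every time of the chain is zero. Scale it so that $|h|\le\delta$. Keeping the maps of Theorem 1, define plans $\pi^\pm$ by replacing the two densities with

$$\theta^{\mathbf p}\pm h,\qquad\theta^{\mathbf q}\mp h.$$

These plans are nonnegative and have the same DA laws and nodal marginals as $\pi$. They are distinct, and their average is $\pi$. Both are therefore minimizers, so $\pi$ is not extreme. Extreme points exist by Proposition 1 and the Krein–Milman theorem. ∎

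**Remark 1 (*Approximate solutions*).** In the non-resonant case, any sequence of feasible plans whose costs tend to the optimum converges weakly to the pure minimizer. This follows from compactness, lower semicontinuity and uniqueness.

## 7 Examples

Each example has one commodity and two paths.

### 7.1 Paths of equal length

Let both paths have total length $L$, and let all nodes be free. By the Cauchy–Schwarz inequality, the least cost on either path is $L^2/(t-s)$, attained at constant speed. Every division of the demand between the two paths is optimal. So part ii) of Theorem 3 needs a condition on the lengths.

### 7.2 A singular DA law

Let $t_f=2$, and let $\mu$ be the law of $(s,s+1)$ with $s$ uniform on $[0,1]$. One path is a direct edge of length $L'$. The other has two edges, with total length $L=\ell_0+\ell_1<L'$. This network is non-resonant. Give the intermediate node the bound $r=\frac12\mathbf 1_{[\alpha,1+\alpha]}$, where $\alpha=\ell_0/L$.

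At most half of the mass can use the shorter path. Each unit on it pays at least $L^2$, with equality only when $t_1=s+\alpha$. The optimal cost is thus $(L^2+L'^2)/2$. Attaining it requires saturating the node at these crossing times, so exactly half of the mass at a.e. DA pair takes each path.

No pure minimizer exists, although the departure and arrival marginals both have densities. Absolute continuity of the joint law cannot be weakened to absolute continuity of its marginals.

### 7.3 Quadratic travel-time cost

Replace the edge cost by $\Delta^2/\kappa_e$. This cost is strictly convex and satisfies the Monge and twist conditions on each edge. Let $\mathbf p$ be a direct edge with $\kappa=1$, and let $\mathbf q$ have four edges with

$$\kappa_0+\kappa_3<1<\kappa_0+\kappa_1+\kappa_2+\kappa_3.$$

Put $\kappa_*=1-\kappa_0-\kappa_3$. For any $\beta\in\mathbb R$ there are polynomials $p_k$ of one variable such that

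$$\frac{(t_2-t_1)^2}{\kappa_1}+\frac{(t_3-t_2)^2}{\kappa_2}+\sum_{k=1}^3p_k(t_k)=\frac{(t_3-t_1)^2}{\kappa_*}+\frac{(\kappa_2t_1+\kappa_1t_3-\kappa_*t_2-\beta)^2}{\kappa_1\kappa_2\kappa_*},$$

because the mixed terms agree. The Cauchy–Schwarz inequality then gives $c^{\mathbf q}+\sum_kp_k(t_k)\ge(t-s)^2=c^{\mathbf p}$. Equality holds for

$$t_1=s+\kappa_0(t-s),\qquad t_3=t-\kappa_3(t-s),\qquad t_2=\frac{\kappa_2t_1+\kappa_1t_3-\beta}{\kappa_*},\tag{11}$$

whenever these times increase along the path.

Fix $z_0=(s,t)$ with $0<s<t<t_f$. Choose $\beta$ so that $t_2=(\kappa_2t_1+\kappa_1t_3)/(\kappa_1+\kappa_2)$ at $z_0$. There the times increase, and

$$c^{\mathbf q}=\Big(\kappa_0+\kappa_3+\frac{\kappa_*^2}{\kappa_1+\kappa_2}\Big)(t-s)^2<c^{\mathbf p}.$$

After redistributing constants among the $p_k$, each $p_k(t_k)$ is therefore positive on a small disc $S$ about $z_0$.

Let $\mu$ be uniform on $S$. Send half of the mass at each DA pair along each path, using (11) on $\mathbf q$. Take the resulting crossing rates as the bounds $r_k$. Every feasible plan costs at least

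$$\int(t-s)^2\,d\mu-\sum_k\int p_kr_k\,dt,$$

and this plan attains the bound. The functions (11) form a web, so Proposition 3 produces other minimizers, as in the proof of Theorem 3.

Uniqueness thus fails on an open set of weights. Part ii) of Theorem 3 cannot be derived from convexity and the Monge or twist conditions on the edges.

## 8 Conclusion

For absolutely continuous coupled DA laws, splitting a request never lowers the optimal cost, on any finite network and under any nodal capacities. Outside finitely many explicit hyperplanes of edge lengths, the optimal schedule is also unique. The reason is that a tie between two paths on a set of positive area forces a linear relation among their edge lengths.

One case of the uniqueness question remains open. Paths of equal length can destroy uniqueness, while our proof also excludes relations with mixed signs. We do not know whether distinct total lengths alone suffice. The existence of a pure optimum holds in either case.
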